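# A DETERMINISTIC POLYNOMIAL TIME ALGORITHM FOR ε-ZEROS OF COMPLEX HOMOGENEOUS SYSTEMS WITH NOWHERE INJECTIVE DERIVATIVES.

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A complex homogeneous polynomial system whose derivative is nowhere injective has a nontrivial zero. This covers every system with fewer equations than unknowns. For every such system with Gaussian integer coefficients, we compute a unit vector with residual at most $\varepsilon$, deterministically, in time polynomial in the input size, the degree and $\log(1/\varepsilon)$. We do the same for the intersection of a $k$-dimensional projective variety with $k$ hypersurfaces, when the variety is given by equations and a regular rational point. For nonsingular systems with fewer equations than unknowns, we obtain a starting point for Newton's method at a cost polynomial in the dimension, the degree and the logarithm of the condition number.

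Subject Classification: 65H10, 65Y20, 68Q25.
Key words: Newton's Method, Polynomial System, Constant Rank, Smale's 17th Problem.

## 1. Introduction.

Let $f:\mathbf C^n\to\mathbf C^m$, $n\ge2$, be a polynomial system of degree at most $d$, and let

$$N_f(x)=x-Df(x)^\dagger f(x)$$

be its Newton operator. Here $\dagger$ denotes the Moore-Penrose inverse, and vector norms are Hermitian. We call $x_0$ an *approximate zero* when the sequence $x_{k+1}=N_f(x_k)$ converges to a zero of $f$ and

$$\|x_{k+1}-x_k\|\le\left(\frac12\right)^{2^k-1}\|x_1-x_0\|.$$

The local behavior of $N_f$ is well understood. The iteration was studied by Ben-Israel [3]. Its alpha-theory is due to Shub-Smale [15] for surjective derivatives, and to Dedieu-Kim [7] for derivatives of constant rank. These theorems start from a point where the residual is already small. This paper is about the cost of finding such a point.

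We call $f$ *homogeneous* when each $f_i$ is a form of some degree $d_i\ge1$. For these systems a bound on the rank guarantees a solution.

**Proposition 1.** *If $f$ is homogeneous and* Rank $Df(x)<n$ *for every $x$, then $f$ has a zero other than the origin.*

Indeed the image of $f$ has dimension less than $n$, so every nonempty fiber has positive dimension. □

The rank hypothesis says that any $n$ of the $f_i$ are algebraically dependent. It is automatic when $m<n$. The case $m=n-1$ is the subject of Smale's 17th problem [16], which asks for an approximate zero in polynomial time on the average. In the next two statements $m=n-1$, $N$ is the number of coefficients, systems carry the Weyl norm, and Newton's method is taken in its projective form.

**Theorem 1.** *(Beltrán-Pardo [1], Lairez [10]) An approximate zero of a Gaussian random system can be computed in average time polynomial in $N$. The algorithm of [1] is randomized and that of [10] is deterministic.*

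**Theorem 2.** *(Bürgisser-Cucker [4]) A randomized continuation algorithm computes an approximate zero in expected time polynomial in $N$ and in the largest condition number of a zero of the input. Its smoothed complexity, for truncated Gaussian perturbations of relative size $\sigma$, is polynomial in $N$ and $1/\sigma$.*

Lairez [11] made the average cost almost linear, and Bürgisser-Cucker-Lairez [5] treated unitarily invariant random systems given by an evaluation routine. These bounds either concern random inputs, or grow like a power of the condition number or of $1/\sigma$. The deterministic algorithm of [10] draws its randomness from the input. Beltrán-Shub [2] showed that there are continuation paths of length logarithmic in the condition number, but their construction uses the zero which is sought. Elimination methods, such as Renegar's [14], have worst-case guarantees at a cost exponential in $n$.

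We prove a deterministic polynomial bound which holds for every input.

An *integer system* has coefficients in $\mathbf Z[i]$, the sum of whose moduli is at most $2^\tau$. Its *size* is $n+m+d+\tau$, so the degree is counted in unary. It is given by these four numbers and by a routine which returns its exact value at any *rational* point, that is, any point of $\mathbf Q[i]^n$. *Polynomial time* means that the number of bit operations and of calls to such routines is bounded by a fixed polynomial in the sizes of the given systems, the bit lengths of the given points, and an integer $s\ge1$ which fixes the accuracy $\varepsilon=2^{-s}$.

**Theorem 3.** *There is a deterministic polynomial time algorithm which, given $s$ and a homogeneous integer system $f$ with* Rank $Df<n$ *everywhere, returns a rational point $x\ne0$ such that*

$$\left\|f\left(\frac{x}{\|x\|}\right)\right\|\le2^{-s}.$$

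The system may be singular, and its rank need not be known. The point $z=x/\|x\|$ is an exact zero of the system $f_i-f_i(z)\langle\,\cdot\,,z\rangle^{d_i}$, whose Weyl distance to $f$ is at most $2^{-s}$.

Projective space can be replaced by any projective variety on which a regular rational point is known. Let $u$ be a polynomial system on $\mathbf C^n$. A zero $a$ of $u$ is *regular* (semiregular in Zeng [19]) when $u^{-1}(0)$ has dimension $n-\text{Rank }Du(a)$ at $a$. This holds in particular when the rank is constant near $a$. Exactly one irreducible component of $u^{-1}(0)$ passes through a regular zero, and we denote it by $X_a$.

**Theorem 4.** *There is a deterministic polynomial time algorithm for the following problem. The data are $s$, a homogeneous integer system $u$ with a regular rational zero $a$, and a homogeneous integer system $f$ of $m<\dim X_a$ equations. The output is a rational point $x\ne0$ such that $z=x/\|x\|$ satisfies*

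$$\operatorname{dist}(z,X_a)\le2^{-s}\quad\text{and}\quad\|f(z)\|\le2^{-s}.$$

These two theorems bound the residual of $f$, and not the distance to a zero of $f$. The two can be very different. The system $x_i^2-x_{i+1}x_n$ $(i\le n-2)$, $x_{n-1}^2$ has the single projective zero $(0:\dots:0:1)$, yet its value at $(1/2,1/4,1/16,\dots,2^{-2^{n-2}},1)$ is doubly exponentially small.

To obtain approximate zeros we need a condition number. For a linear map $L$ put $\nu(L)=\min_{\|\ell\|=1}\|L^*\ell\|$. This equals $\|L^\dagger\|^{-1}$ when $L$ is onto, and $0$ otherwise. For a homogeneous system let

$$\kappa(f)^{-1}=\min_{\|z\|=1}\max\big(\|f(z)\|,\ \nu(Df(z))\big).$$

Thus $\kappa(f)$ is finite exactly when $Df$ is onto at every nontrivial zero. In the next two theorems the coefficients are arbitrary complex numbers. The *cost* is the number of real arithmetic operations, comparisons, square roots and evaluations of $f$.

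**Theorem 5.** *Let $f$ be homogeneous, with $1\le m<n$ and $\|f\|\le1$ on the unit sphere. There are deterministic algorithms which compute*

1. *a unit vector $z$ with $\|f(z)\|\le2^{-s}$, at a cost polynomial in $n$, $d$ and $s$,*
2. *when $\kappa(f)<\infty$, an approximate zero whose Newton sequence has a nonzero limit, at a cost polynomial in $n$, $d$ and $\log(2+\kappa(f))$.*

The second algorithm does not need to know $\kappa(f)$. Because the dependence on $\kappa(f)$ is logarithmic, an exponentially small perturbation of a few coefficients makes its expected cost polynomial.

**Theorem 6.** *Let $\bar f$ be as in Theorem 5, with $m=n-1$, and let $0<\sigma\le1$. Let $c=(c_{ij})$ have independent standard complex Gaussian entries, with Frobenius norm $\|c\|$, and put*

$$f_i=\bar f_i+\sigma\sum_{j=1}^nc_{ij}x_j^{d_i}.$$

*Let $H\le1+\|c\|$ be a positive upper bound for $\|f\|$ on the unit sphere, for instance $H=1+\|c\|$. The expected cost of the algorithm of Theorem 5.2 on $f/H$ is polynomial in $n$, $d$ and $\log(2/\sigma)$.*

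*The same bound holds for $f/\|f\|_{\rm Weyl}$ when $f=f_0+\sigma g$, with $\|f_0\|_{\rm Weyl}\le1$ and $g$ a standard Gaussian system.*

Taking $f_0=0$ and $\sigma=1$ gives another deterministic solution of Smale's problem, for the operator $N_f$. It extracts no randomness from the input.

Theorems 3, 4 and 5 come from one procedure, which travels along a fiber of a polynomial map until it is far from the origin. Homogeneity plays no role in it.

**Theorem 7.** *Let $f$ be an integer system and $a$ a rational point. In each of the following cases, a deterministic polynomial time algorithm returns a rational point $x$ with $\|x\|\ge2^s$.*

1. *If* Rank $Df<n$ *everywhere, the point satisfies $\|f(x)-f(a)\|\le2^{-s}$.*
2. *If $a$ is a regular zero of $f$ and $\dim X_a\ge1$, the point satisfies $\operatorname{dist}(x,X_a)\le2^{-s}$.*

The rank hypothesis provides a polynomial vector field tangent to the fibers, and we follow it in complex time. A trajectory of such a field can become singular only by blowing up. We therefore move toward the points where its Taylor series converges worst, which is the opposite of what a continuation method does. Progress is measured by an invariant $\Gamma$, a truncated analogue of Smale's $\gamma$ for the trajectory. Each step either leaves a given ball or multiplies $\Gamma$ by $6/5$, and $\Gamma$ is bounded on the ball. In Theorem 5.1 this takes $O(nd(s+\log n))$ steps. We have not tried to optimize the cost of a step.

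Several ingredients are classical. Vector fields made of Jacobian minors are standard in global Newton methods, see Hirsch-Smale [8]. High order steps for one equation were analyzed by Kim [9]. Taylor integrators which read their step size from the coefficients are described by Corliss-Chang [6], and Pouly-Graça [13] bound the cost of integrating polynomial equations in terms of the length of the trajectory. Moving to a point where a normalized derivative is larger is a device familiar from Bloch's theorem and Zalcman's lemma [18]. The new step is Lemma 4, which produces a short route to infinity from every point where the field does not vanish.

Here are three examples.

*Sparse systems with a common support.* Let $A\subset\mathbf N^k$ be finite and contain $0$ and the unit vectors $e_i$. Consider $k$ integer equations with support $A$. They are linear in the coordinates $y_\alpha$, $\alpha\in A$, of the cone over the toric variety of $A$. This cone has dimension $k+1$, and it is the component through the regular zero $(1,\dots,1)$ of

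$$y_\alpha y_0^{|\alpha|-1}=\prod_iy_{e_i}^{\alpha_i},\qquad|\alpha|\ge2.$$

By Theorem 4 we can approximate a point of the toric variety which solves a nearby system with the same support. The time is polynomial in $|A|$, the degree, $\tau$ and $s$. For continuation on toric varieties, with bounds in terms of condition numbers, see Malajovich [12].

*Matrices of low rank.* A linear space of $p\times q$ matrices of dimension greater than $(p-r)(q-r)$ contains a nonzero matrix of rank at most $r$. When the space has integer equations, Theorem 4 finds a unit matrix close both to the space and to the matrices of rank at most $r$. We take $a=\operatorname{diag}(I_r,0)$, and for $u$ the minors of order $r+1$ which contain the upper left $r\times r$ block.

*Eigenvectors of tensors.* Let $F:\mathbf C^n\to\mathbf C^n$ be an integer system of forms of the same degree $d$, and put $c=F(e_1)-\lambda e_1$. For some $\lambda\in\{1,\dots,n\}$, the point $e_1$ is a regular zero of the equations

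$$x_1(F_i(x)-c_i)=x_i(F_1(x)-c_1),\qquad2\le i\le n.$$

On the curve through $e_1$ we have $x\wedge F(x)=x\wedge c$. So Theorem 7.2 gives, in polynomial time, a unit vector $z$ with $\|z\wedge F(z)\|\le2^{-s}$.

## 2. Proofs.

Lemmas 1 to 6 describe the procedure. We denote by $B_r$ the closed ball of radius $r$ about the origin. We fix a polynomial vector field $v$ on $\mathbf C^n$ of degree at most $e$, where $e\ge1$, a point $a$, and positive integers $R$ and $M=2^b$ such that

$$\|a\|<R,\qquad M\ge128R,\qquad\|v(a)\|\ge M^{-1},\qquad\|v\|\le M\ \text{ on }B_{31R}.\tag{H}$$

We put $K=300b$. Let $L\varphi=D\varphi\cdot v$ be the derivation attached to $v$. Applying it to the coordinate functions, we define

$$p_k=\frac{L^k(\mathrm{id})}{k!},\qquad P_x(t)=\sum_{k=0}^Kp_k(x)t^k.$$

Thus $p_0(x)=x$, $p_1=v$, and $P_x$ is the Taylor polynomial of the trajectory through $x$.

**Lemma 1.**

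1. *The map $p_k$ is polynomial of degree at most $\max(1,ke)$.*
2. *For $0\le j\le k\le K$, the coefficient of $t^{k-j}$ in $p_j(P_x(t))$ is $\binom kjp_k(x)$.*
3. *The polynomial $P_x'(t)-v(P_x(t))$ is divisible by $t^K$.*

**Proof.** The operator $L$ raises degrees by at most $e-1$, which gives 1. By the Leibniz rule, $\varphi\mapsto\sum_iL^i\varphi(x)t^i/i!$ is a ring homomorphism into formal power series. Hence, for any polynomial $\varphi$,

$$\varphi(P_x(t))\equiv\sum_{i=0}^K\frac{L^i\varphi(x)}{i!}t^i\pmod{t^{K+1}}.$$

Taking for $\varphi$ the components of $p_j$ gives 2. Assertion 3 is the case $j=1$. □

**Lemma 2.** *For $k\ge1$ we have $\|p_k\|\le M^k$ on $B_{17R}$. For $k\ge0$ we have $\|Dp_k\|\le M^k$ on $B_{16R}$.*

**Proof.** Let $x\in B_{17R}$. The field is bounded by $M$ on the unit ball about $x$. By the Picard existence theorem, the trajectory through $x$ is holomorphic for $|t|<1/M$ and remains in this unit ball. Cauchy's inequalities in $t$ give the first bound. Cauchy's inequality in $x$ then gives the second, which is obvious for $k=0$. □

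Let $E=eK^2$, and let $S$ be the set of points of the lattice $(20E)^{-1}\mathbf Z[i]$ in the closed unit disc.

**Lemma 3.** *For every polynomial map $Q:\mathbf C\to\mathbf C^n$ of degree at most $E$,*

$$\max_{t\in S}\|Q(t)\|\ge\frac9{10}\max_{|t|\le1}\|Q(t)\|.$$

**Proof.** Rounding both real coordinates toward zero, we see that every point of the disc is within $1/(10E)$ of $S$. Bernstein's inequality, applied to $\langle Q,\ell\rangle$ for unit vectors $\ell$, gives $\|Q'\|\le E\max\|Q\|$ on the disc. □

Our invariant is

$$\Gamma(x)=\max_{1\le k\le K}\left(\frac{\|p_k(x)\|}{2R}\right)^{1/k}.$$

By (H) and Lemma 2,

$$\Gamma(a)\ge M^{-2},\qquad\text{and}\qquad\Gamma\le M\ \text{ on }B_R.\tag{1}$$

**The procedure.** Start at $x=a$. While $\|x\|<R$, perform the following step.

1. Choose an index $k$ attaining the maximum in $\Gamma(x)$, and put $j=\lfloor k/2\rfloor$.
2. Let $\rho$ be the integral power of $7/8$ such that $(7/8)^2<\rho\,\Gamma(x)\le7/8$.
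3. Among the points $P_x(\rho t)$, $t\in S$, choose a point $y$ which maximizes $\|p_j(y)\|$.
4. Replace $x$ by a point $x'$ with $\|x'-y\|\le M^{-2K}$.

The last operation allows for rounding. With exact complex arithmetic we take $x'=y$.

**Lemma 4.** *Suppose that $\|x\|<R$ and $\Gamma(x)\ge M^{-2}$. Then*

1. *for $|t|\le\rho$ we have $\|P_x(t)\|\le15R$ and $\|P_x'(t)-v(P_x(t))\|\le M^{-24}$,*
2. *either $\|x'\|\ge R$ or $\Gamma(x')\ge\frac65\Gamma(x)$.*

**Proof.** Write $\Gamma=\Gamma(x)$. We have $\|p_i(x)\|\le2R\Gamma^i$ for $1\le i\le K$. Summing geometric series gives

$$\|P_x(t)\|\le15R\ \text{ for }|t|\le\frac7{8\Gamma},\qquad\|P_x(t)\|\le31R\ \text{ for }|t|\le\frac{15}{16\Gamma}.$$

On the larger disc we also have $\|P_x'\|\le512R\Gamma\le4M^2$, and hence $\|P_x'-v(P_x)\|\le M^3$. By Lemma 1.3 and Schwarz's lemma, on the smaller disc

$$\|P_x'-v(P_x)\|\le M^3(14/15)^K.$$

Since $(14/15)^{11}<1/2$, this is at most $M^3M^{-27}$. This proves 1.

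The polynomial $Q(t)=p_j(P_x(\rho t))$ has degree at most $E$. By Lemma 1.2, and because $\rho\Gamma>3/4$, its coefficient of $t^{k-j}$ has norm

$$\binom kj\,2R\,\Gamma^k\rho^{k-j}\ \ge\ \lambda:=c_k\,2R\,\Gamma^j,\qquad c_k=\binom k{\lfloor k/2\rfloor}\left(\frac34\right)^{\lceil k/2\rceil}.$$

Cauchy's inequality and Lemma 3 give $\|p_j(y)\|\ge\frac9{10}\lambda$.

We have $c_1=3/4$, $c_2=3/2$ and $c_3=27/16$. Moreover $c_{k+2}\ge\frac32c_k$, because $\binom{k+2}{j+1}\ge2\binom kj$. Therefore $c_k\ge(3/2)^j$ for $k\ge2$, and in all cases $\lambda\ge M^{-2j}$. Both $y$ and $x'$ lie in $B_{16R}$. By Lemma 2 and $j\le K/2$,

$$\|p_j(x')-p_j(y)\|\le M^{j-2K}\le\frac{M^{-2j}}{10}\le\frac\lambda{10}.$$

So $\|p_j(x')\|\ge\frac45\lambda$.

If $k=1$, then $j=0$ and this reads $\|x'\|\ge\frac65R$. If $k\ge2$, then $j\ge1$ and

$$\|p_j(x')\|\ge\frac45\left(\frac32\right)^j2R\,\Gamma^j\ge2R\left(\frac65\Gamma\right)^j.$$

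This proves 2. □

To a step with $y=P_x(t_*)$ we attach the *arc* $P_x(t)$, $t\in[0,t_*]$, followed by the segment $[y,x']$. Together these form a continuous path $\mathcal P$ in $B_{16R}$ which starts at $a$.

**Lemma 5.**

1. *The procedure stops after at most $12b+1\le M$ steps, and $|t_*|\le M^2$ at each step.*
2. *Let $\varphi$ be a polynomial map with $\|D\varphi\|\le M$ on $B_{16R}$. If $L\varphi$ vanishes on every arc, then $\|\varphi-\varphi(a)\|\le M^{-19}$ on $\mathcal P$.*

**Proof.** By (1), Lemma 4 and induction, every iterate of norm less than $R$ satisfies $M^{-2}\le\Gamma\le M$. Hence $\rho\le M^2$. If $T$ steps are made, then $(6/5)^{T-1}\le M^3$. Since $(6/5)^4>2$, we get $T\le12b+1$, and this is at most $M$ because $b\ge7$.

Along an arc,

$$\frac d{dt}\varphi(P_x)=D\varphi(P_x)\big(P_x'-v(P_x)\big),$$

which has norm at most $M^{-23}$. So $\varphi$ varies by at most $M^{-21}$ on each arc. The same bound holds on each segment. The total is at most $2M^{-20}\le M^{-19}$. □

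**Lemma 6.** *The procedure uses a number of arithmetic operations and evaluations of $v$ which is polynomial in $n$, $e$ and $b$. Suppose that $v$ has coefficients in $\mathbf Z[i]$ and that $a$ is rational. Then it can be run on rational numbers whose bit lengths are polynomial in $n$, $e$, $b$ and the bit length of $a$.*

**Proof.** By Lemma 1.3, for $k<K$ the vector $(k+1)p_{k+1}(y)$ is the coefficient of $t^k$ in

$$v\Big(\sum_{i\le k}p_i(y)t^i\Big).$$

This polynomial has degree at most $ek$, so we find it by interpolation at $t=0,\dots,ek$. In this way we compute $p_1,\dots,p_K$ at $x$ and at each of the $O(E^2)$ candidate points. By (1), the exponent of $\rho$ is $O(b)$. The choices of $k$, $\rho$ and $y$ only require comparisons between products of integral powers of rational constants and squared norms.

In the rational case, choose $x'$ in the fixed lattice $(2nM^{2K})^{-1}\mathbf Z[i]^n$. Bit lengths then do not accumulate from one step to the next. The map $k!\,p_k$ has coefficients in $\mathbf Z[i]$. So if $k\ge1$ and $y\in B_{16R}$ has common denominator $q$, then $p_k(y)$ has denominator dividing $k!\,q^{ke}$ and norm at most $M^k$. Applying this first to $x$ and then to the candidates bounds the bit lengths of all these points and of their Taylor coefficients.

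The remaining numbers come from evaluating $v$ and interpolating. They also have polynomial length, since (H) and the maximum principle give $\|v(y)\|\le M\max(1,\|y\|)^e$ everywhere. □

Our vector fields are built as follows. Given polynomials $g_1,\dots,g_r$ and a set $J$ of $r+1$ variables, the *Jacobian field* $w$ is defined by

$$D\varphi\cdot w=\det\frac{\partial(\varphi,g_1,\dots,g_r)}{\partial x_J}\qquad\text{for every polynomial }\varphi.$$

Its components are $0$ or, up to sign, minors of order $r$ of $Dg$. It satisfies $Dg\cdot w=0$. Values of $w$ are obtained from values of $g$ by interpolation along coordinate lines, followed by the computation of determinants. This has polynomial cost in both of our models.

For an integer system $g$ of degree at most $d$, we use two elementary bounds. On $B_{31R}$, the derivatives $Dg$ and $D^2g$, the minors of $Dg$ and their first derivatives have explicit upper bounds, whose logarithms are polynomial in $\log R$ and the size of $g$. At a rational point with common denominator $q$, a nonzero minor has modulus at least $q^{-nd}$. Consequently, whenever we take $M$ large enough for an integer system below, we can compute a suitable $b$ which is polynomially bounded in terms of the data and $\log R$.

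**Proof of Theorem 7.1.** Let $\Lambda=a+\eta\{0,1,\dots,nd\}^n$. Here $\eta\le1$ is a power of $2$, of polynomial bit length, chosen so that $\|f-f(a)\|\le2^{-s-1}$ on $\Lambda$. Let $R$ be the least power of $2$ which exceeds $2^s$ and $\|a\|+n^2d$.

Suppose that we hold a point $a'\in\Lambda$, initially $a'=a$. Let $r=\text{Rank }Df(a')<n$. Choose a minor of order $r$ which is nonzero at $a'$, the empty minor being $1$. Let $v$ be the Jacobian field defined by the rows of this minor, its columns and one more column. Then $v(a')\ne0$. Each component of $Lf$ is $0$ or, up to sign, a minor of order $r+1$ of $Df$.

Take $M\ge2^{s+1}$ large enough that (H) holds at $a'$ and that $\|Df\|\le M$ on $B_{16R}$. Run the procedure from $a'$. If its output satisfies $\|f(x)-f(a')\|\le2^{-s-1}$, we are done.

Otherwise, by Lemma 5.2, one of the computed polynomials $P_x$ satisfies $(Lf)(P_x(t))\not\equiv0$. This polynomial in $t$ has degree at most $ndK$. By trying $t=0,\dots,ndK$ we find a rational point at which some minor $\mu$ of order $r+1$ is nonzero.

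The degree of $\mu$ is at most $nd$, and each coordinate takes $nd+1$ values on $\Lambda$. We can therefore replace the coordinates of this point by such values, one at a time, while keeping $\mu\ne0$. This gives a point of $\Lambda$ where the rank exceeds $r$, and we start again from it.

There are at most $n$ rounds. Each starts at a point of $\Lambda$, so by Lemma 6 they all obey the same polynomial time bound. □

**Proof of Theorem 3.** Apply Theorem 7.1 with $a=0$. The output satisfies $\|x\|\ge1$ and $\|f(x)\|\le2^{-s}$. By homogeneity, $\|f(x/\|x\|)\|\le\|f(x)\|$. □

To stay close to a given component, we project the path $\mathcal P$ onto an exact fiber by Newton's method. The next lemma is a standard result of Kantorovich type, compare [3], [7], [15].

**Lemma 7.** *Let $g$ be a polynomial map and let $\nu_0,A,r>0$. Suppose that $\nu(Dg(x))\ge\nu_0$, that $\|D^2g\|\le A$ on the closed ball of radius $r$ about $x$, and that*

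$$\|g(x)\|\le\min\left(\frac{\nu_0^2}{4A},\ \frac{\nu_0r}2\right).$$

*Then $x$ is an approximate zero. The limit $\xi(x)$ of its Newton sequence satisfies $\|\xi(x)-x\|\le2\|g(x)\|/\nu_0$, and $Dg(\xi(x))$ is onto. For fixed $\nu_0,A,r$, the map $\xi$ is continuous on the set of such points $x$.*

**Proof.** Put $\beta=\|g(x)\|/\nu_0$. We have $2\beta\le\min(r,\nu_0/2A)$, so $\nu(Dg)\ge\nu_0/2$ on the ball of radius $2\beta$ about $x$. Let $s_k=\|x_{k+1}-x_k\|$, so that $s_0\le\beta$. While the iterates stay in this ball, Taylor's formula and $Dg\,Dg^\dagger=\mathrm{id}$ give

$$\|g(x_{k+1})\|\le\frac A2s_k^2,\qquad s_{k+1}\le\frac A{\nu_0}s_k^2.$$

Since $As_0/\nu_0\le1/2$, induction shows that $s_k\le(1/2)^{2^k-1}s_0$ and that the iterates do stay in the ball. They converge to a zero. Each iterate depends continuously on $x$, and the convergence is uniform. □

**Lemma 8.** *Let $g:\mathbf C^n\to\mathbf C^{n-1}$ be an integer system, and let $a$ be a rational point at which $Dg$ is onto. Let $\mathcal C$ be the connected component through $a$ of the smooth complex curve*

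$$\{x:\ g(x)=g(a),\ Dg(x)\text{ is onto}\}.$$

*Given $s$ and an integer $R>\|a\|$, we can compute a rational point $x$ with*

$$\|x\|\ge R,\qquad\|g(x)-g(a)\|\le2^{-s},\qquad\operatorname{dist}(x,\mathcal C)\le2^{-s},$$

*in deterministic time polynomial in the data and $\log R$.*

**Proof.** Let $w$ be the Jacobian field of $g$. Let $h$ be a maximal minor of $Dg$ with $h(a)\ne0$, and put

$$v=h^2w.$$

The factor $h^2$ will keep the path away from the points where the rank drops. Take $M\ge2^s$ large enough that (H) holds, that $|h(a)|\ge M^{-1}$, and that

$$\|w\|,\quad\|Dh\|,\quad\|Dg\|,\quad\|Dg\|^{n-2},\quad\|D^2g\|$$

are at most $M$ on $B_{31R}$. Run the procedure. Since $Lg=0$, Lemma 5 gives $\|g-g(a)\|\le M^{-19}$ on $\mathcal P$.

We claim that $|h|>M^{-6}$ on $\mathcal P$. Consider an initial part of the path on which $|h|\ge M^{-6}$. Along an arc in this part,

$$\left|\frac d{dt}\frac1{h(P_x)}\right|\le|Dh\cdot w|+\frac{\|Dh\|\,\|P_x'-v(P_x)\|}{|h|^2}\le M^2+M^{-11}\le2M^2.$$

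So $1/h$ varies by at most $2M^4$ on each arc. It varies by at most $M^{13}M^{-2K}\le1$ on each segment. On this part of the path, therefore,

$$|1/h|\le M+M(2M^4+1)<M^6.$$

The claim follows by continuity.

The number $|h|$ is at most the product of the singular values of $Dg$, hence at most $\nu(Dg)\|Dg\|^{n-2}$. Thus $\nu(Dg)\ge M^{-7}$ on $\mathcal P$. Lemma 7 now applies to $g-g(a)$ at every point of $\mathcal P$, with $\nu_0=M^{-7}$, $A=M$ and $r=1$.

The image $\xi(\mathcal P)$ is a continuous path in the smooth curve, and it starts at $\xi(a)=a$. So it lies in $\mathcal C$. Its endpoint is within $2M^{-12}\le2^{-s}$ of the output. □

**Proof of Theorem 7.2.** Let $r=\text{Rank }Df(a)$ and $k=n-r\ge1$. Choose $r$ equations $f_I$ with independent differentials at $a$. Their zero set is a manifold germ of dimension $k$ at $a$. It contains the germ of $f^{-1}(0)$, which has the same dimension, so the two germs are equal.

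Number the variables so that the minor of $Df_I(a)$ in the last $r$ columns is nonzero. Apply Lemma 8 to $g=(f_I,x_1,\dots,x_{k-1})$, with $R\ge2^s$. Any polynomial vanishing on $X_a$ vanishes on $\mathcal C$ near $a$. By the identity theorem it vanishes on all of $\mathcal C$. Hence $\mathcal C\subset X_a$. □

**Proof of Theorem 4.** Let $k=\dim X_a$. Adding zero equations, we may assume that $m=k-1$. Choose $u_I$ and number the variables as in the preceding proof. Put

$$g=(u_I,\ f_1+\eta x_1,\ \dots,\ f_m+\eta x_m).$$

The minor of $Dg(a)$ which omits column $k$ is a polynomial in $\eta$ of degree exactly $m$. So it is nonzero for some $\eta=j2^{-s-1}/k$ with $1\le j\le k$. Fix such an $\eta$ and an integer of polynomial bit length

$$R\ge2^{s+1}\big(\|f(a)\|+\|a\|+1\big).$$

Apply Lemma 8 to $g$, after clearing denominators. As before $\mathcal C\subset X_a$. Since $X_a$ is a cone and $\|x\|\ge1$, we have $\operatorname{dist}(z,X_a)\le2^{-s}$. Moreover

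$$\|f(x)\|\le\|f(a)\|+\|a\|+1+\eta\|x\|.$$

All the degrees are at least $1$, so $\|f(z)\|\le\|f(x)\|/\|x\|\le2^{-s-1}+\eta\le2^{-s}$. □

**Proof of Theorem 5.** We have $\|f(x)\|\le\max(1,\|x\|)^d$ for all $x$. Put

$$g_i(x)=x_i-f_i(x)^2,\qquad1\le i\le m,$$

and let $v$ be the Jacobian field of $g$ in the variables $x_1,\dots,x_{m+1}$. Then $g(0)=0$ and $\|v(0)\|=1$.

Take $a=0$ and $R=2n4^s$. On $B_{32R}$ we have $\|g\|\le G:=2(32R)^{2d}$. Hence $\|Dg\|\le G$ and $\|v\|\le nG^m$ on $B_{31R}$. So (H) holds when $M$ is the least power of $2$ above $nG^m$, and then $b=O(nd(s+\log n))$.

By Lemmas 5 and 6, we obtain at polynomial cost a point with $\|x\|\ge R$ and $\|g(x)\|\le1$. Then

$$\|f(x)\|^2\le\sum_i\big(|x_i|+|g_i(x)|\big)\le2n\|x\|.$$

For $z=x/\|x\|$ this gives $\|f(z)\|^2\le2n/R=4^{-s}$, which proves 1.

For 2, run this algorithm with $s=1,2,4,\dots$ until

$$\nu(Df(z))^2>128\,d^2\,\|f(z)\|.\tag{2}$$

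Inequality (2) says that $Df(z)Df(z)^*-128d^2\|f(z)\|\,\mathrm{id}$ is positive definite, so it can be tested by Gaussian elimination. If $\|f(z)\|<1/\kappa(f)$, then $\nu(Df(z))\ge1/\kappa(f)$. The test therefore succeeds for some $s=O(\log d+\log(2+\kappa(f)))$.

On the ball of radius $2/d$ about $z$ we have $\|f\|\le(1+2/d)^d<8$. By Cauchy's inequalities, $\|Df\|\le16d$ and $\|D^2f\|\le32d^2$ on the ball of radius $1/d$. Thus (2) implies the hypotheses of Lemma 7, with $\nu_0=\nu(Df(z))\le16d$, $A=32d^2$ and $r=1/d$. So $z$ is an approximate zero. The limit of its Newton sequence is within $1/(4d)$ of $z$, and hence is not the origin. □

The last lemma is a covering argument of the kind used in quantitative versions of Sard's theorem, see Yomdin [17].

**Lemma 9.** *Let $f$ be as in the first part of Theorem 6. Let $U\ge1$, $0<\delta\le1$ and $A=4U(2n)^d$. The probability that $1+\|c\|\le U$ and $\kappa(f)\ge\delta^{-2}$ is at most*

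$$n\left(\frac{12mA}\sigma\right)^{2m}\delta^2.$$

**Proof.** On this event there is a unit vector $z$ at which both $\|f\|$ and $\nu(Df)$ are at most $\delta^2$. Let $z_j$ be a coordinate of largest modulus, and put $x=z/z_j$. By homogeneity, $\|f(x)\|$ and $\nu(Df(x))$ are at most $n^{d/2}\delta^2\le A\delta^2$.

Fix $j$ and condition on all the columns of $c$ except the $j$-th, which we denote by $c^{(j)}$. On the chart $x_j=1$ write $f=F(y)+\sigma c^{(j)}$, where $y\in\mathbf C^m$ consists of the other coordinates. The map $F$ does not depend on $c^{(j)}$.

If the event occurs, Cauchy's inequalities give $\|DF\|\le A$ and $\|D^2F\|\le A$ on the unit polydisc. We may therefore assume these bounds. Deleting a column does not increase $\nu$. So on the event, $-\sigma c^{(j)}$ is within $A\delta^2$ of $F(y)$ for some $y$ in the polydisc with $\nu(DF(y))\le A\delta^2$.

Cover the polydisc by at most $(3/\delta)^{2m}$ cubes of side $\delta$. Consider a cube containing such a point $y_0$, and choose a unit vector $\ell$ with $\|DF(y_0)^*\ell\|\le A\delta^2$. Let $y$ belong to this cube and to the polydisc, and let $\|q-F(y)\|\le A\delta^2$. Since $\|y-y_0\|\le\delta\sqrt{2m}$, Taylor's formula gives

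$$\|q-F(y_0)\|\le4mA\delta,\qquad|\langle q-F(y_0),\ell\rangle|\le4mA\delta^2.$$

These points $q$ lie in a set of volume at most $\pi^m(4mA)^{2m}\delta^{2m+2}$. The density of $\sigma c^{(j)}$ is at most $(\pi\sigma^2)^{-m}$. Summing over the cubes and over $j$ gives the result. □

**Proof of Theorem 6.** For $t\ge1$ put $U=1+2^tn$. By Markov's inequality, the probability that $1+\|c\|>U$ is at most $4^{-t}$. Choose $\delta$ so that the bound in Lemma 9 equals $2^{-t}$. Outside an event of probability at most $2^{1-t}$ we then have $\kappa(f/H)=H\kappa(f)\le U\delta^{-2}$, so that

$$\log\big(2+\kappa(f/H)\big)=O\Big(n\big(t+d\log(2n)+\log(1/\sigma)\big)\Big).$$

Each fixed moment of $\log(2+\kappa(f/H))$ is therefore polynomial in $n$, $d$ and $\log(2/\sigma)$. The first assertion follows from Theorem 5.2.

In a standard Gaussian system $g$, the coefficients $c_{ij}$ of the monomials $x_j^{d_i}$ are standard Gaussians. They are independent of the sum $g'$ of the remaining terms. Condition on $g'$ and put $W=1+\|g'\|_{\rm Weyl}$. The Weyl norm bounds the values of a system on the unit sphere. So the first assertion applies to $f/W$, with $\bar f=(f_0+\sigma g')/W$, with $\sigma/W$ in place of $\sigma$, and with $H=\|f/W\|_{\rm Weyl}$.

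It remains to average over $g'$. We have $\mathbf E\|g'\|_{\rm Weyl}^2=N\le n2^{n+d}$, so each fixed moment of $\log W$ is polynomial in $n$ and $d$. □
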